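\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[titletoc,title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}

\title{\bf Sampling of $K_{33}$-free Ising Models\\ below the Cost of Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-field Ising model on an $N$-vertex graph with no $K_{33}$ minor is known to admit exact inference (computation of the partition function) and exact sampling in $O(N^{3/2})$ arithmetic steps. Fast matrix multiplication lowers the exponent to $\omega/2\le 9/8$. We show that sampling goes below this bound once polynomially many samples are requested. For arbitrary real interactions, $m$ independent exact samples can be drawn in $O(N^{c}+mN^{1.086})$ steps, where $c$ is a constant. Whatever the true value of $\omega>2$ may be, the exponent per sample is strictly less than $\omega/2$ as soon as $m\ge N^{\mu}$ for a fixed $\mu>0$. Inference allows no such saving: if $\omega>2$, then $m$ partition functions on one planar graph can require $\Omega(mN^{\omega/2})$ steps. The results also hold for graphs with no $K_5$ minor, and the sampling bound is new for planar graphs as well.
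\end{abstract}

\section{Introduction}

The Ising model with interactions of both signs is hard on general graphs \cite{barahona}, and the families on which it can be solved exactly owe this to determinants. The exact samplers for these families repeat a Gaussian elimination for every sample, so a sample costs as much as the partition function. Yet the partition function of a model is computed once, whereas samples are needed in large numbers. We ask whether each of them has to cost a determinant.

\textbf{Related work.} Kasteleyn \cite{kasteleyn} and Fisher \cite{fisher} reduced the planar zero-field Ising model to perfect matchings, and thus to a Pfaffian. Nested dissection \cite{lrt} evaluates it in $O(N^{3/2})$ steps. Wilson \cite{wilson} obtained the same bound for sampling, and Thomas and Middleton \cite{tm} applied his method to spin glasses. Likhosherstov, Maximov and Chertkov \cite[Theorem 2]{lmc1} proved that inference and sampling take $O(N^{3/2})$ steps on all $K_{33}$-free graphs. They later added the $K_5$-free graphs \cite{lmc2}. Their dynamic program follows earlier ones for perfect matchings \cite{straub,curticapean}.

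With fast matrix multiplication, Mucha and Sankowski \cite{ms} drew a uniform planar perfect matching in $N^{\omega/2+o(1)}$ steps, and Yuster \cite{yuster} computed determinants with a planar pattern within the same bound. Since the dynamic program calls a planar algorithm as a subroutine, we regard the exponent $\omega/2$ as known for $K_{33}$-free models too. The recent bound $\omega\le 9/4$ \cite{openai} makes it at most $1.125$. Curticapean and Wang \cite{cw} showed that $\omega/2$ is optimal for counting planar perfect matchings with signed weights. Preprocessing is known to make repeated sampling cheap for determinantal processes that have a positive semidefinite kernel and few points \cite{dcv}, but the processes arising here have neither property. We know of no earlier exact sampler for general planar zero-field models with exponent below $\omega/2$ per sample, even after polynomial preprocessing.

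\textbf{Contribution.} We give an exact sampler for $K_{33}$-free and $K_5$-free zero-field models whose exponent per sample decreases from $9/8$ to $5/2-\sqrt2<1.086$ as the number of samples grows (Theorem~\ref{th:main}). Nothing is assumed about the signs or sizes of the interactions. We also prove that the exponent of inference is $\omega/2$, however many models are processed together (Theorem~\ref{th:lower}). Thus, unless $\omega=2$, a sample is polynomially cheaper than a partition function in the amortized sense.

The idea is to arrange that the large linear systems met by different samples differ only in their $2\times2$ diagonal blocks. Gaussian elimination would destroy this similarity at the first pivot. A Lanczos iteration preserves it, because it only multiplies by the matrix. The multiplications of all samples then merge into one long rectangular product, whose cost is close to the size of its output.

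The tools are classical: the local statistics of dimers \cite{kenyon}, sampling by successive Schur complements \cite{wilson,poulson,ejs}, selected inversion \cite{et}, and the expansion of an inverse in conjugate directions \cite{hs,oleary}. Krylov methods were combined with fast matrix multiplication to invert sparse matrices in \cite{eberly}. Our matrices are dense, and sharing them among samples plays the part that sparsity plays there. The lower bound is built on the construction of \cite{cw}.

\textbf{Structure.} Sections \ref{sec:def} and \ref{sec:prob} fix the notation and the computational model. Section \ref{sec:planar} reduces planar sampling to Pfaffian processes whose kernels are common to all samples. Section \ref{sec:batch} shows how to sample such a process many times at once. Section \ref{sec:k33} states the main theorem and compares it with the cost of inference. Proofs not given in the text are in the appendices.

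\section{Definitions and Notations}\label{sec:def}

Graphs are finite and simple. A graph is \textit{$H$-free} if it has no minor isomorphic to $H$. We abbreviate \textit{perfect matching} to PM. The letter $\eps$ denotes an arbitrarily small positive constant, on which algorithms and hidden constants may depend.

The rows and columns of a $2n\times2n$ matrix $\Gamma$ are grouped into $n$ consecutive pairs, called \textit{sites}. For sets of sites $I,B$, the submatrix $\Gamma_{IB}$ has size $2|I|\times2|B|$. Put $\Lambda=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For skew-symmetric $\Gamma$ we use $(\Pf\Gamma)^2=\det\Gamma$ and the standard expansion
\begin{equation}\label{eq:expand}
\Pf\bigl(\Gamma+\diag(y_1\Lambda,\dots,y_n\Lambda)\bigr)=\sum_{T\subseteq\{1,\dots,n\}}\Pf\Gamma_{TT}\prod_{i\notin T}y_i ,
\end{equation}
where the empty Pfaffian is $1$. A random vector $\xi\in\{0,1\}^n$ is a \textit{Pfaffian process} with real skew-symmetric \textit{kernel} $\Gamma$ if $\mathbb P(\xi_i=1\text{ for all }i\in T)=\Pf\Gamma_{TT}$ for every $T$.

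For $k\ge1$, let $\omega(k)$ be the exponent of multiplying an $n\times n$ by an $n\times n^k$ real matrix. Write
\[
\omega=\omega(1),\qquad \delta(k)=\omega(k)-k-1\ge0 .
\]
The function $\omega(k)$ is nondecreasing and convex, and it does not change when the three dimensions of the product are permuted \cite{lr}. The real and complex exponents agree \cite{schonhage,bcs}. Inverses and determinants of order $n$ take $O(n^{\omega+\eps})$ steps \cite{bh}. We need the following bound of Uzna\'nski \cite[Corollary 1.2]{uznanski}, see also \cite{abz}. The case $k=1$ is from \cite{openai}.

\begin{theorem}[\cite{uznanski}]\label{th:mm}
For every $k\ge1$, $\delta(k)\le\frac1{4k}$.
\end{theorem}

\section{Problem Setup}\label{sec:prob}

A \textit{zero-field Ising (ZFI) model} consists of a graph $G=(V,E)$ with $|V|=N$ and real \textit{interactions} $J_e$, $e\in E$. It gives a spin configuration $X=(x_v)\in\{-1,+1\}^V$ the probability
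\begin{equation}\label{eq:ising}
\mathbb P(X)=\frac1Z\exp\Bigl(\sum_{e=\{v,w\}\in E}J_ex_vx_w\Bigr).
\end{equation}
\textit{Inference} is the computation of the \textit{partition function} (PF) $Z$. \textit{Sampling} is the generation of a given number $m$ of independent configurations, each with law exactly \eqref{eq:ising}.

As in the works cited above, we count operations on real numbers. A \textit{step} is an addition, subtraction, multiplication, division, exponential, logarithm or comparison, the draw of a uniform number from $[0,1]$, or an ordinary operation on indices. Real numbers are never rounded, and they affect the course of an algorithm only through comparisons. The step bounds for our samplers hold with probability one.

\section{Reducing Planar ZFI Model to Pfaffian Processes}\label{sec:planar}

In this section $G$ is planar and $N\ge4$.

\subsection{Perfect Matchings and Their Kernel}

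We start from the expanded dual graph \cite[Section 4, Lemmas 1 and 2]{lmc1}. In $O(N)$ steps one builds a cubic planar graph $G^*=(V^*,E^*)$ with $O(N)$ vertices and positive edge weights $c_e$. Its PMs are in bijection with the pairs $\{X,-X\}$. The pair corresponding to a PM $M$ can be recovered in $O(N)$ steps and has probability
\[
\frac1{Z^*}\prod_{e\in M}c_e,\qquad\text{where}\qquad Z^*=\sum_M\prod_{e\in M}c_e=\frac Z2\exp\Bigl(\sum_{e\in E}J_e\Bigr).
\]
So it suffices to compute $Z^*$ and to sample $M$. A fair coin then chooses between $X$ and $-X$.

Find a Pfaffian orientation of $G^*$ in $O(N)$ steps \cite{kasteleyn,wilson}. For an edge $e$ oriented from $u$ to $v$ put $K_{uv}=c_e=-K_{vu}$, and let the other entries of $K$ be zero. Then $\det K=(Z^*)^2$, as an identity of polynomials in the weights. The next lemma is a form of Kenyon's formula \cite{kenyon}.

\begin{lemma}\label{lem:kernel}
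Let $e_1,\dots,e_n$ be distinct edges of $G^*$, with $e_i$ oriented from $u_i$ to $v_i$. Let $U$ be the $|V^*|\times2n$ matrix whose $i$-th pair of columns is $c_{e_i}\mathbf 1_{u_i},\mathbf 1_{v_i}$, where $\mathbf 1_v$ is a coordinate vector. The indicators of the events $e_i\in M$ form a Pfaffian process with kernel $\Gamma=-U^\top K^{-1}U$.
\end{lemma}

\subsection{Cut Tree}\label{subsec:tree}

A \textit{cut tree} is a rooted binary tree with a set $V_t\subseteq V^*$ at each node $t$. The root carries $V^*$, the sets of two siblings partition the set of their parent, and the sets at the leaves have size $O(1)$. Empty sets are allowed.

Let $\partial_t$ be the set of edges with exactly one end in $V_t$. For an inner node, let $C_t$ be the set of edges joining the sets of its two children. For a leaf, let $C_t$ be the set of edges with both ends in $V_t$. The sets $C_t$ partition $E^*$. Put $F_t=\partial_t\cup C_t$ and $n_t=|F_t|$, and let $\Gamma_t$ be the kernel of Lemma~\ref{lem:kernel} for the edges of $F_t$.

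\begin{lemma}\label{lem:tree}
In $O(N\log N)$ steps one can build a cut tree with $\max_tn_t=O(\sqrt N)$ and $\sum_tn_t^2=O(N\log N)$. Hence $\sum_tn_t^{a}=O(N^{a/2}\log N)$ for every fixed $a\ge2$.
\end{lemma}

\begin{lemma}\label{lem:pre}
For this tree, $Z^*$ and all the kernels $\Gamma_t$ can be computed in $O(N^{\omega/2+\eps})$ steps.
\end{lemma}

To draw $M$, visit the nodes with parents before children, and at node $t$ decide which edges of $C_t$ belong to $M$. The edges decided before $t$ include all of $\partial_t$, and none of them has both ends in $V_t$. Once $M\cap\partial_t$ is fixed, the part of $M$ inside $V_t$ and the part outside are PMs of two fixed disjoint vertex sets. Their weights multiply, so they are independent. The task at node $t$ is therefore the following:
\begin{equation}\label{eq:task}
\text{sample the Pfaffian process with kernel $\Gamma_t$, given its values on $\partial_t$.}
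\end{equation}
The values on $\partial_t$ vary from sample to sample, but the kernel does not.

\section{Sampling a Pfaffian Process in Batches}\label{sec:batch}

This section contains the new algorithm. It applies to any Pfaffian process $\xi$ on $n$ sites with a given kernel $\Gamma$.

\subsection{Conditioning}

For a set of sites $I$ and $x\in\{0,1\}^I$, define
\[
D(x)=\diag\bigl((1-x_i)\Lambda\bigr)_{i\in I},\qquad A(x)=\Gamma_{II}-D(x).
\]
Call $x$ \textit{feasible} if $\mathbb P(\xi_I=x)>0$. The following fact is standard, see \cite{poulson,ejs} for closely related forms.

\begin{lemma}\label{lem:cond}
Let $x$ be feasible and let $B$ be a set of sites disjoint from $I$. Then $A(x)$ is nonsingular. Given $\xi_I=x$, the vector $\xi_B$ is a Pfaffian process with kernel
\begin{equation}\label{eq:schur}
\Gamma_{BB}-\Gamma_{BI}\,A(x)^{-1}\,\Gamma_{IB}.
\end{equation}
\end{lemma}

This gives the \textit{direct sampler} for a process on $s$ sites. A single site is drawn with the probability given by its $2\times2$ kernel. Otherwise, sample the first half of the sites recursively, compute \eqref{eq:schur} for the second half, and sample that half recursively. The cost satisfies $f(s)\le2f(\lceil s/2\rceil)+O(s^{\omega+\eps})$, so it is $O(s^{\omega+\eps})$.

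\subsection{Conditional Kernels via Block Lanczos Iteration}

We now evaluate \eqref{eq:schur} without eliminating anything in $A(x)$. Let $A$ be a nonsingular real matrix of order $d=qr$. Let $R$ be a $d\times d$ matrix with independent entries uniform in $[0,1]$, and put $Q=A^\top R^\top RA$. Let $P_1$ consist of the first $r$ columns of the identity matrix. Define $\Delta_1,\dots,\Delta_q$ and $P_2,\dots,P_q$ by
\begin{equation}\label{eq:lanczos}
\Delta_i=P_i^\top QP_i,\qquad
P_{i+1}=QP_i-\sum_{j=\max(1,i-1)}^{i}P_j\,\Delta_j^{-1}\,(QP_j)^\top(QP_i).
\end{equation}

\begin{lemma}\label{lem:lanczos}
With probability one, $R$ and all $\Delta_i$ are nonsingular. In that case
\begin{equation}\label{eq:inverse}
A^{-1}=\sum_{i=1}^q\bigl(P_i\Delta_i^{-1}\bigr)\bigl(R^\top RAP_i\bigr)^\top .
\end{equation}
\end{lemma}

Fix $\mu\ge0$ and suppose that the number of samples is $m=\Omega(n^{2\mu})$. Call a pair $\rho,\sigma\in(0,1]$ \textit{admissible} if $\rho+2\mu\ge1$, and put
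\[
\eta=\max\{\delta(\rho+2\mu),\ \rho\,\delta(1/\rho)\}.
\]
The Lanczos blocks will have about $n^\rho$ columns, and about $n^\sigma$ sites will be sampled at a time.

\begin{lemma}\label{lem:batch}
Fix admissible $\rho,\sigma$. Let $I,B$ be disjoint sets of sites with $|B|\le\lceil n^\sigma\rceil$, and let $x^{(1)},\dots,x^{(m)}\in\{0,1\}^I$ be feasible. The $m$ kernels \eqref{eq:schur} can be computed in
\[
O\Bigl(m\,n^{\eps}\bigl(n^{2+\eta}+n^{1+\sigma+\sigma\delta(1/\sigma)}\bigr)\Bigr)
\]
steps.
\end{lemma}

\begin{proof}
Put $r=\lceil n^\rho\rceil$, $q=\lceil2n/r\rceil$ and $d=qr$, so that $2n\le d=O(n)$. Extend $\Gamma_{II}$ to order $d$ by an identity block, and extend $D(x)$, $\Gamma_{BI}$ and $\Gamma_{IB}$ by zeros. This leaves \eqref{eq:schur} unchanged. Draw a single matrix $R$, and run \eqref{eq:lanczos} for all the matrices $A=A(x^{(\ell)})$ side by side. By Lemma~\ref{lem:lanczos}, all $m$ runs succeed with probability one. On the remaining null event, evaluate \eqref{eq:schur} directly.

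The matrix $Q$ is never formed. The product $QP_i$ is obtained by applying $A$, $R$, $R^\top$ and $A^\top$ in turn. In iteration $i$, each run also records two matrices of size $2|B|\times r$,
\[
X_i=\Gamma_{BI}\bigl(P_i\Delta_i^{-1}\bigr),\qquad Y_i=(\Gamma_{IB})^\top\bigl(R^\top RAP_i\bigr).
\]
By \eqref{eq:inverse},
\begin{equation}\label{eq:gram}
\Gamma_{BI}A^{-1}\Gamma_{IB}=[X_1\ \cdots\ X_q]\,[Y_1\ \cdots\ Y_q]^\top .
\end{equation}
The work is of three kinds.

\textit{1. Shared products.} In one iteration, each run multiplies $O(1)$ blocks of size $d\times r$ by $\Gamma_{II}$, $(\Gamma_{II})^\top$, $R$, $R^\top$, $\Gamma_{BI}$ or $(\Gamma_{IB})^\top$. These six matrices have size at most $d\times d$ and are the same in all runs. Place the corresponding blocks of the $m$ runs next to one another. With $k=\rho+2\mu$, this gives $rm=\Omega(n^k)$ columns. Cut them into $O(rm/n^k)$ groups of at most $\lceil n^k\rceil$ columns. One group costs $O(n^{1+k+\delta(k)+\eps})$ steps. Over the $q=O(n/r)$ iterations, the total is $O(mn^{2+\delta(k)+\eps})$.

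\textit{2. Private work inside the iteration.} Applying $D(x^{(\ell)})$ or its transpose to a block takes $O(dr)$ steps, and so does adding two blocks. What remains of an iteration is one inversion of order $r$ and $O(1)$ products with dimensions at most $r,r,d$ in some order. These cost $O(r^{\omega(1/\rho)+\eps})=O(n^{1+\rho+\rho\delta(1/\rho)+\eps})$. Over all iterations and runs, the total is $O(mn^{2+\rho\delta(1/\rho)+\eps})$.

\textit{3. The final product.} The dimensions in \eqref{eq:gram} are $2|B|,d,2|B|$. It costs $O(n^{\sigma\omega(1/\sigma)+\eps})=O(n^{1+\sigma+\sigma\delta(1/\sigma)+\eps})$ steps per run.
\end{proof}

\subsection{Sampling Block by Block}

Define
\begin{equation}\label{eq:gamma}
\gamma(\mu)=1+\frac12\inf_{\rho,\sigma}\ \max\bigl\{1-\sigma+\eta,\ \sigma\,\delta(1/\sigma)\bigr\},
\end{equation}
where the infimum is over the admissible pairs.

\begin{theorem}\label{th:pf}
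Fix $\mu\ge0$ and let $m=\Omega(n^{2\mu})$. Given $\Gamma$, a set of sites $I_0$ and feasible $x^{(1)},\dots,x^{(m)}\in\{0,1\}^{I_0}$, one can draw $m$ independent vectors in $O(mn^{2\gamma(\mu)+\eps})$ steps, the $\ell$-th having the law of $\xi$ given $\xi_{I_0}=x^{(\ell)}$.
\end{theorem}

\begin{proof}
Choose $\rho,\sigma$ that nearly attain the infimum. Split the sites outside $I_0$ into $O(n^{1-\sigma})$ blocks of size at most $\lceil n^\sigma\rceil$. Start with $I=I_0$ and treat each block $B$ in turn:
\begin{enumerate}
\item Compute the conditional kernels \eqref{eq:schur} of all $m$ samples by Lemma~\ref{lem:batch}, starting from the original $\Gamma$.
\item For each $\ell$, draw the values on $B$ from the $\ell$-th kernel by the direct sampler, with fresh random numbers, and append them to $x^{(\ell)}$.
\item Add $B$ to $I$.
\end{enumerate}
By Lemma~\ref{lem:cond} and the chain rule, each $x^{(\ell)}$ stays feasible and ends with the required law. The $\ell$-th kernel in step 1 is a function of $x^{(\ell)}$ alone: its value depends neither on $R$ nor on the other samples. Hence the outputs are independent.

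Step 2 costs $O(mn^{\sigma\omega+\eps})$, which is within the bound of Lemma~\ref{lem:batch} because $\omega\le\omega(1/\sigma)$. Multiplying that bound by the number of blocks gives $O\bigl(mn^\eps(n^{3-\sigma+\eta}+n^{2+\sigma\delta(1/\sigma)})\bigr)$, as claimed.
\end{proof}

\begin{corollary}
For a planar ZFI model, inference takes $O(N^{\omega/2+\eps})$ steps, and $m\ge N^\mu$ samples take $O(N^{\omega/2+\eps}+mN^{\gamma(\mu)+\eps})$ steps.
\end{corollary}

\begin{proof}
Lemmas \ref{lem:tree} and \ref{lem:pre} give $Z$ and the kernels. Move all $m$ samples through the cut tree together, and solve \eqref{eq:task} at each node by Theorem~\ref{th:pf} with $I_0=\partial_t$. The theorem applies because $n_t=O(\sqrt N)$, so that $m=\Omega(n_t^{2\mu})$ uniformly in $t$. Summing its bound by Lemma~\ref{lem:tree} gives $O(mN^{\gamma(\mu)+\eps})$.
\end{proof}

It remains to estimate the exponent.

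\begin{lemma}\label{lem:gamma}
For every $\mu\ge0$, $\gamma(\mu)\le\omega/2$. If $\omega>2$ and $\mu>0$, the inequality is strict. Moreover, if $\rho\in(0,1]$ is the root of $\rho^2(\rho+2\mu)=1$, then
\[
\gamma(\mu)\le1+\frac18\Bigl(\sqrt{8+\rho^2}-2\Bigr)^2 .
\]
The right-hand side decreases strictly from $9/8$ at $\mu=0$ to $5/2-\sqrt2=1.0857\ldots$ as $\mu\to\infty$.
\end{lemma}

The resulting values, rounded up, are as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Number of samples & $1$ & $N^{1/2}$ & $N$ & $N^2$ & $N^\mu$, $\mu$ large\\
\midrule
Exponent per sample & $1.125$ & $1.108$ & $1.101$ & $1.095$ & $1.086$\\
\bottomrule
\end{tabular}
\end{center}

\section{$K_{33}$-free Topology}\label{sec:k33}

\subsection{ZFI Model over $K_{33}$-free Graphs}

To pass beyond planar graphs we use the following decomposition.

\begin{lemma}[{\cite[Theorems 7 and 10, Remarks 8 and 11]{lmc2}}]\label{lem:nice}
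Let $G$ be $K_{33}$-free or $K_5$-free. In $O(N)$ steps one can find subgraphs $G_a$ with union $G$ and total size $O(N)$, indexed by the nodes of a rooted tree, with the following properties. Let the navel $\nu_a$ be the set of vertices that $G_a$ shares with the graph of its parent, and let the navel of the root be empty.
\begin{enumerate}
\item $|\nu_a|\le3$. The union of the graphs in the subtree of $a$ meets the union of the other graphs exactly in the vertex set $\nu_a$.
\item Let $G_a^+$ be obtained from $G_a$ by turning $\nu_a$ and the navels of the children of $a$ into cliques. Then $G_a^+$ is planar or has at most $8$ vertices.
\end{enumerate}
\end{lemma}

A navel has at most eight spin configurations. Consequently, all the samples together meet at most eight different models on each $G_a^+$, and the planar algorithm can still be run in large batches. This leads to our main result.

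\begin{theorem}\label{th:main}
Fix $\mu\ge0$ and $\eps>0$. For a ZFI model with arbitrary real interactions on a $K_{33}$-free or $K_5$-free graph, inference takes $O(N^{\omega/2+\eps})$ steps, and $m\ge N^\mu$ independent exact samples can be drawn in
\[
O\bigl(N^{\omega/2+\eps}+mN^{\gamma(\mu)+\eps}\bigr)
\]
steps, where $\gamma(\mu)$ obeys Lemma~\ref{lem:gamma}. In particular, there is a constant $c$ such that, for every $m$, drawing $m$ samples takes $O(N^c+mN^{1.086})$ steps.
\end{theorem}

\subsection{Discussion: The Cost of Inference}

One may wonder whether inference also becomes cheaper when many models on the same graph are treated together. It does not.

\begin{theorem}\label{th:lower}
Suppose that $\omega>2$. For every large $N$ there is a planar graph on $N$ vertices with the following property. If an algorithm, given any $m\ge1$ vectors of interactions on this graph, returns the $m$ exact PFs within $L$ steps with probability at least $1/2$, then $L=\Omega(mN^{\omega/2})$. The hidden constant does not depend on $m$.
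\end{theorem}

The reduction from determinants to planar matchings is that of Curticapean and Wang \cite{cw}. It uses zero and negative weights, which real interactions do not produce. We bridge this gap, and pass from one instance to $m$, by comparing the border ranks of third derivatives.

If $\omega=2$, both problems take $N^{1+o(1)}$ steps. Otherwise, Theorems \ref{th:main} and \ref{th:lower} separate them: for every $\mu>0$, a sample in a batch of size $N^\mu$ is cheaper, by a power of $N$, than a worst-case PF in a batch of any size.

\section{Conclusion}

We have shown that exact samples from $K_{33}$-free and $K_5$-free zero-field Ising models can be produced at an amortized cost of $O(N^{1.086})$ steps, while the exponent of exact inference is $\omega/2$. The gain requires polynomially many samples; for a single sample our bound is the known one. The results count arithmetic operations and rest on asymptotically fast matrix multiplication. We have not implemented the algorithm and make no claim about its behavior in finite precision. It remains open whether the amortized cost can be brought down to $N^{1+\eps}$ without assuming $\omega=2$.

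\begin{appendices}

\section{Technical Proofs}

\textbf{Lemma \ref{lem:kernel} proof.} Let $\xi_i$ be the indicator of $e_i\in M$, and put $Y=\diag(y_1\Lambda,\dots,y_n\Lambda)$. Multiplying each weight $c_{e_i}$ by $1+y_i$ turns $K$ into $K+UYU^\top$. Therefore
\[
\Bigl(\mathbb E\prod_i(1+y_i\xi_i)\Bigr)^2=\frac{\det(K+UYU^\top)}{\det K}=\det(\mathrm{Id}-Y\Gamma).
\]
Since $\Lambda^2=-\mathrm{Id}$, for nonzero $y_i$ we have $\mathrm{Id}-Y\Gamma=-Y\bigl(\Gamma+\diag(y_i^{-1}\Lambda)\bigr)$. Also $\det(-Y)=\prod_iy_i^2$. By \eqref{eq:expand}, the last determinant above is the square of $\sum_T\Pf\Gamma_{TT}\prod_{i\in T}y_i$. Two polynomials with equal squares and constant term $1$ coincide. Comparing coefficients gives $\mathbb E\prod_{i\in T}\xi_i=\Pf\Gamma_{TT}$. \qed

\medskip\noindent
\textbf{Lemma \ref{lem:tree} proof.} We use the separator theorem with costs \cite{lt}. Given a planar graph on $p$ vertices with nonnegative vertex costs, it finds in $O(p)$ steps a partition $S_1,S_2,S_3$ of the vertices such that no edge joins $S_1$ to $S_2$, each of $S_1,S_2$ has at most $2/3$ of the total cost, and $|S_3|\le\sqrt{8p}$.

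A node with $p=|V_t|<1152$ is a leaf. Otherwise, apply the theorem to the graph induced by $V_t$, and give the children the sets $S_1\cup S_3$ and $S_2$. At most $9\sqrt p$ edges of $G^*$ touch $S_3$, and they include all of $C_t$. At even depth, use unit costs. Each child then has at most $\frac23p+\sqrt{8p}\le\frac34p$ vertices. At odd depth, let the cost of a vertex be the number of edges of $\partial_t$ at it. Each child then has at most $\frac23|\partial_t|+9\sqrt p$ boundary edges. The depth is $O(\log N)$ and the sets of one level are disjoint, so the construction takes $O(N\log N)$ steps.

Consider a node at even depth with $p$ vertices and $b$ boundary edges. Each of its grandchildren has at most $\frac23b+15\sqrt p$ boundary edges. The grandchildren arise from at most three splits, and a newly cut edge is counted at most twice, so their boundary sizes add up to at most $b+54\sqrt p$. The sum of the squares of these sizes is thus at most
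\[
\bigl(\tfrac23b+15\sqrt p\bigr)\bigl(b+54\sqrt p\bigr)\le\tfrac34b^2+O(p).
\]
Let $\Sigma_j$ be the sum of $|\partial_t|^2$ over the nodes of depth $2j$. Then $\Sigma_0=0$ and $\Sigma_{j+1}\le\frac34\Sigma_j+O(N)$, whence $\Sigma_j=O(N)$. For the node considered and for its children, $n_t\le b+O(\sqrt p)$. So the sum of $n_t^2$ over any one level is $O(N)$, which implies both bounds. \qed

\medskip\noindent
\textbf{Lemma \ref{lem:cond} proof.} By \eqref{eq:expand}, for every set of sites $S$,
\[
\Pf\bigl(\Gamma_{SS}+\diag(y_i\Lambda)_{i\in S}\bigr)=\mathbb E\prod_{i\in S}(\xi_i+y_i).
\]
Take $S=I\cup T$ with $T\subseteq B$, put $y_i=x_i-1$ on $I$, and put $y_i=0$ on $T$. Permuting whole sites does not change a Pfaffian. If $x$ has $z$ zeros, we obtain
\[
\Pf\begin{pmatrix}A(x)&\Gamma_{IT}\\\Gamma_{TI}&\Gamma_{TT}\end{pmatrix}
=(-1)^z\,\mathbb P(\xi_I=x,\ \xi_i=1\text{ for all }i\in T).
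\]
The case $T=\varnothing$ gives $\Pf A(x)=(-1)^z\,\mathbb P(\xi_I=x)\ne0$. For general $T$, the left-hand side equals $\Pf A(x)\cdot\Pf(\Gamma_{TT}-\Gamma_{TI}A(x)^{-1}\Gamma_{IT})$. Dividing by $\Pf A(x)$ proves the lemma. \qed

\medskip\noindent
\textbf{Lemma \ref{lem:lanczos} proof.} The quantity
\[
\det R\cdot\det[P_1\ \ QP_1\ \cdots\ Q^{q-1}P_1]
\]
is a polynomial in the entries of $R$. We check that it is not the zero polynomial. Let $Q_0$ be block tridiagonal with $r\times r$ blocks, equal to $3\,\mathrm{Id}$ on the diagonal and to $\mathrm{Id}$ next to it. This matrix is positive definite. For $R=Q_0^{1/2}A^{-1}$ we have $Q=Q_0$, and the matrix in brackets is block triangular with identity diagonal blocks. Hence the polynomial is nonzero at a random $R$ with probability one.

On this event $Q$ is positive definite. By induction, the columns of $P_1,\dots,P_i$ span the same space as those of $P_1,QP_1,\dots,Q^{i-1}P_1$. This space has dimension $ir$, so $P_i$ has full column rank and $\Delta_i$ is positive definite.

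Now assume only that $R$ and all $\Delta_i$ are nonsingular. We show by induction that $P_j^\top QP_{i+1}=0$ for $j\le i$. For $j\in\{i-1,i\}$ this follows from the coefficients in \eqref{eq:lanczos} and the induction hypothesis. For $j\le i-2$, the hypothesis gives $P_j^\top QP_{i+1}=(QP_j)^\top QP_i$. This vanishes because the columns of $QP_j$ lie in the span of those of $P_1,\dots,P_{j+1}$, and $j+1<i$.

Thus the square matrix $P=[P_1\ \cdots\ P_q]$ satisfies $P^\top QP=\diag(\Delta_1,\dots,\Delta_q)$. It follows that $P$ is nonsingular and $Q^{-1}=\sum_iP_i\Delta_i^{-1}P_i^\top$. Finally, $A^{-1}=Q^{-1}A^\top R^\top R$, which is \eqref{eq:inverse}. \qed

\medskip\noindent
\textbf{Lemma \ref{lem:gamma} proof.} For $\rho=\sigma=1$, the maximum in \eqref{eq:gamma} is $\max\{\delta(1+2\mu),\delta(1)\}$. The function $\delta$ is convex, and it tends to $0$ by Theorem~\ref{th:mm}. Hence it is nonincreasing, the maximum is $\delta(1)=\omega-2$, and $\gamma(\mu)\le\omega/2$.

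If $\omega>2$, the same two properties give $\delta(k)<\delta(1)$ for all $k>1$. For $\mu>0$, choose $\rho\in(0,1)$ with $\rho+2\mu>1$. Then $\eta<\delta(1)$. Choose $\sigma<1$ so close to $1$ that $1-\sigma+\eta<\delta(1)$. Since also $\sigma\delta(1/\sigma)<\delta(1)$, we get $\gamma(\mu)<\omega/2$.

For the explicit bound, take $\rho$ as in the statement, so that $\rho+2\mu=\rho^{-2}\ge1$. Theorem~\ref{th:mm} gives $\eta\le\rho^2/4$ and $\sigma\delta(1/\sigma)\le\sigma^2/4$. The choice $\sigma=\sqrt{8+\rho^2}-2\in(0,1]$ satisfies $1-\sigma+\rho^2/4=\sigma^2/4$. Hence $\gamma(\mu)\le1+\sigma^2/8$. As $\mu$ grows from $0$ to infinity, $\rho$ decreases strictly from $1$ to $0$. \qed

\medskip\noindent
\textbf{Theorem \ref{th:main} proof.} We run the dynamic program of \cite{lmc1,lmc2} with our planar algorithm. Take the decomposition of Lemma~\ref{lem:nice}, put $N_a=|V(G_a)|$, and assign each edge of $G$ to one subgraph that contains it.

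For $y\in\{-1,+1\}^{\nu_a}$, let $\pi_a(y)$ be the PF of the union of the graphs in the subtree of $a$, with the interactions assigned to that subtree and with the spins of $\nu_a$ fixed to $y$. The function $\log\pi_a$ is even and has at most three arguments. Its multilinear expansion is therefore a constant plus terms $\beta_{uv}y_uy_v$ with $u,v\in\nu_a$, and these coefficients take $O(1)$ steps to find.

Suppose that the children of $a$ have been processed. Define a ZFI model on $G_a^+$ by adding their coefficients $\beta_{uv}$ to the interactions assigned to $a$. By the first property in Lemma~\ref{lem:nice}, this amounts to summing out the spins of the subtree that lie outside $G_a$. So, up to a known factor, $\pi_a(y)$ is the PF of this model with the navel fixed to $y$. The same property shows that this conditioned model is the law of the spins of $G_a$, given all spins in the graphs outside the subtree.

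If $\nu_a\ne\varnothing$, the condition is removed as follows. Reverse the spins $v\in\nu_a$ with $y_v=-1$, changing the signs of the interactions accordingly. Contract the clique $\nu_a$ to one vertex. Edges inside it contribute a known factor, and parallel edges are merged by adding their interactions. The result is a ZFI model on a graph that is planar or has at most $8$ vertices. Fixing the new spin to $+1$ halves its PF, and a sample with this value is obtained from an unconditional one by a global sign change. Hence node $a$ gives at most eight ZFI models, one for each $y$. We treat those with at most $8$ vertices by enumeration and the others by the Corollary. Going from the leaves to the root yields $Z$ in $\sum_aO(N_a^{\omega/2+\eps})+O(N)=O(N^{\omega/2+\eps})$ steps.

For sampling, draw a list of $m$ samples from each of these models, all lists independently. The Corollary applies because $m\ge N^\mu\ge N_a^\mu$. Assemble the $\ell$-th configuration from the root downward: at node $a$, read the spins $y$ already set on $\nu_a$, and use the $\ell$-th entry of the list for $(a,y)$. By the chain rule, the configuration has law \eqref{eq:ising}. Different configurations use different entries, so they are independent. Since $\sum_aN_a=O(N)$ and $\gamma(\mu)\ge1$, the total cost is $O(N^{\omega/2+\eps}+mN^{\gamma(\mu)+\eps})$.

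For the last claim, use Lemma~\ref{lem:gamma} to fix $\mu$ and $\eps$ with $\gamma(\mu)+\eps<1.086$, and draw $\max\{m,\lceil N^\mu\rceil\}$ samples. \qed

\section{Computing the Kernels in $O(N^{\omega/2+\eps})$ Steps}

This appendix proves Lemma~\ref{lem:pre}. As in \cite{ms}, we avoid singular pivots by working with the positive definite matrix $H=K^\top K$. The required entries of $H^{-1}$ come from the recurrences of selected inversion \cite{et}.

\subsection{Bags}

Let the \textit{bag} $W_t$ consist of the ends of the edges of $F_t$ and their neighbors. Since $G^*$ is cubic, $|W_t|\le6n_t$.

The nodes whose bags contain a given vertex $u$ form a nonempty subtree. Indeed, the nodes $t$ with $\{v,w\}\in F_t$ form the path between the leaves containing $v$ and $w$. The vertex $u$ lies in $W_t$ exactly when $F_t$ has an edge incident to $u$ or to a neighbor of $u$. Those edges form a connected subgraph of $G^*$, so the union of their paths is connected.

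Also, if $H_{uu'}\ne0$, then $u$ and $u'$ have a common neighbor $v$, and both lie in the bag of the leaf containing $v$.

Let $S_t$ be the intersection of $W_t$ with the bag of the parent, with $S_t=\varnothing$ at the root, and put $I_t=W_t\setminus S_t$. By the subtree property, the sets $I_t$ partition $V^*$.

\subsection{Upward Pass}

Eliminate the blocks $I_t$ from $H$, with children before parents. We maintain that every nonzero entry of the current Schur complement has both indices in the bag of some unprocessed node. This holds at the start.

When $t$ is processed, $W_t$ is the only unprocessed bag that meets $I_t$. So the rows indexed by $I_t$ consist of a positive definite block $P_t$ in the columns $I_t$, a block $R_t$ in the columns $S_t$, and zeros. The elimination subtracts $R_t^\top P_t^{-1}R_t$ from the $S_t\times S_t$ block and changes no other remaining entry. Since $S_t$ lies in the bag of the parent, the invariant is kept. At the end,
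\[
(Z^*)^4=\det H=\prod_t\det P_t ,
\]
which determines $Z^*>0$.

\subsection{Downward Pass}

Put $Y=H^{-1}$. The inverse of any Schur complement of $H$ is the corresponding principal submatrix of $Y$. Applying this just before the elimination of $I_t$ gives
\[
P_t\,Y[I_t,S_t]+R_t\,Y[S_t,S_t]=0,\qquad
P_t\,Y[I_t,I_t]+R_t\,Y[S_t,I_t]=\mathrm{Id}.
\]
The block $Y[S_t,S_t]$ is known from the parent, and $Y$ is symmetric. Hence these equations yield $Y[W_t,W_t]$ for every $t$, from the root downward.

Finally, $K^{-1}=YK^\top$. If $u,v$ are ends of edges of $F_t$, then $(K^{-1})_{uv}=\sum_wY_{uw}K_{vw}$, where $w$ runs over the three neighbors of $v$, all of which lie in $W_t$. So $\Gamma_t$ takes $O(n_t^2)$ further steps. In both passes a node costs $O(1+n_t^{\omega+\eps})$ steps, and Lemma~\ref{lem:tree} bounds the sum by $O(N^{\omega/2+\eps})$. \qed

\section{Lower Bound for Inference}

This appendix proves Theorem~\ref{th:lower}. Let $\mathrm{pm}(z)=\sum_M\prod_{e\in M}z_e$ denote the PM polynomial of a graph. We use three known results.
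\begin{enumerate}
\item For a $p\times p$ matrix $X$ of variables, there is a planar graph $\hat G$ with $O(p^2)$ vertices and edge weights $z_e\in\{-1,0,1\}\cup\{1-X_{ij}\}$ such that $\mathrm{pm}(z)=\det X$ \cite[Theorem 3]{cw}.
\item The complex tensors of a given format with border rank at most $R$ form an algebraic variety \cite[Chapter 20]{bcs}.
\item If the direct sum of $m$ copies of the tensor of $n\times n$ matrix multiplication has border rank at most $R$, where $R>m$, then $mn^\omega\le R$ \cite{schonhage}.
\end{enumerate}

\subsection{The Graph}

Take $\hat G$ for $p=3n$, and complete it to a triangulation by edges of weight zero. It has a PM $M_0$, because its PM polynomial is not zero. Put $h=|M_0|$. The dual $G$ of $\hat G$ is a simple planar graph with $O(n^2)$ vertices. Choose $n=\Theta(\sqrt N)$ so that it has at most $N$ vertices. Padding it with isolated vertices only multiplies $Z$ by a known factor, and we ignore them.

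Identify the edges of $G$ with those of $\hat G$. The cuts of $G$ are the edge sets $C$ in which every vertex of $\hat G$ has even degree. Therefore
\[
Z=2\exp\Bigl(\sum_eJ_e\Bigr)\sum_C\prod_{e\in C}\exp(-2J_e).
\]
The sets $F=C\triangle M_0$ are exactly those in which every vertex has odd degree. Define the polynomial $\Phi(z)=\sum_F\prod_{e\in F}z_e$. For positive $z$, put $J_e=\frac12\log z_e$ on $M_0$ and $J_e=-\frac12\log z_e$ elsewhere. Then
\[
\Phi(z)=\frac Z2\exp\Bigl(-\sum_eJ_e\Bigr)\prod_{e\in M_0}z_e .
\]
So the assumed algorithm evaluates $\Psi=\sum_{\ell=1}^m\Phi(z^{(\ell)})$ at any positive point in $L'=L+O(mN)$ steps, with probability at least $1/2$.

\subsection{From a Program to a Rank Bound}

By Fubini's theorem, the random numbers can be fixed so that the algorithm succeeds on a set of inputs of positive measure. There are finitely many sequences of comparison outcomes, so a subset of positive measure follows one straight-line program. This program is defined on an open set, where its output is analytic. The output agrees with $\Psi$ on a set of positive measure, and hence on a nonempty open set $\mathcal U$.

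Reverse differentiation \cite{bs} gives a program with $O(L')$ gates that computes all first partial derivatives of $\Psi$ on $\mathcal U$. The construction applies to exponentials and logarithms too, since their derivatives take $O(1)$ gates.

Fix a point of $\mathcal U$. By the chain rule, the Hessian of a gate with inputs $f,g$ is a linear combination of the Hessians of $f$ and $g$ and of the four matrices $\nabla f\nabla f^\top$, $\nabla f\nabla g^\top$, $\nabla g\nabla f^\top$, $\nabla g\nabla g^\top$. Variables and constants have zero Hessian. By induction, the Hessians of all first partial derivatives of $\Psi$ lie in the span of $R=O(L')$ matrices of rank at most one. In other words, the tensor $D^3\Psi$ of third derivatives has rank at most $R$ on $\mathcal U$. We may assume $R>m$. The entries of $D^3\Psi$ are polynomials, so by the second result its border rank is at most $R$ at every complex point.

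\subsection{Extracting Matrix Multiplication}

Every set $F$ in the definition of $\Phi$ has at least $h$ edges, with equality exactly for the PMs. Thus $\tau^{-h}\Phi(\tau z)\to\mathrm{pm}(z)$ coefficientwise as $\tau\to0$. The third derivative of $\tau^{-h}\Psi(\tau z)$ is a scalar multiple of $D^3\Psi$ at the point $\tau z$. Passing to the limit, the third derivative of $\sum_\ell\mathrm{pm}(z^{(\ell)})$ has border rank at most $R$ everywhere.

An affine substitution of variables preserves this property. By the first result, it therefore holds for $\sum_\ell\det X_\ell$, where
\[
X_\ell=\begin{pmatrix}\mathrm{Id}&A_\ell&0\\0&\mathrm{Id}&B_\ell\\C_\ell&0&\mathrm{Id}\end{pmatrix}
\]
and $A_\ell,B_\ell,C_\ell$ are $n\times n$ matrices of variables. We have $\det X_\ell=\det(\mathrm{Id}+A_\ell B_\ell C_\ell)$, whose cubic part is $\tr(A_\ell B_\ell C_\ell)$. Take the third derivative at the origin, and restrict its three arguments to the $A$-, $B$- and $C$-variables respectively. The result is $\sum_\ell\tr(A_\ell B_\ell C_\ell)$, the direct sum of $m$ matrix multiplication tensors. The third result gives
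\[
mn^\omega\le R=O(L+mN).
\]
Since $n=\Theta(\sqrt N)$ and $\omega>2$, it follows that $L=\Omega(mN^{\omega/2})$. \qed

\end{appendices}
\end{document}
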